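\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ours}{\texttt{Mask-BANT}}
\newcommand{\gb}{\texttt{Grad-BANT}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Optimal Dimension-Free Error for Sketched\\ Byzantine-Robust Optimization with a Trusted Reference}
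\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server that holds a small trusted dataset can train a model even if most workers are Byzantine. Shestakov, Aletov and Beznosikov recently showed that this remains true when workers send only Johnson--Lindenstrauss (JL) sketches. Their bound stops at the full squared error of the trusted gradient. For $N$ samples with isotropic noise in dimension $n$ this error is $n\sigma^2/N$, which the server can reach with no workers at all. We give a new server rule for the same messages. For a trusted set drawn without bias and kept on the server, its error floor is
$O\big(\sqrt{\delta_1\tau\Lambda}+(1+\delta_2)\tau\Lambda+\tau\big)$.
Here $\tau=\sigma^2/N$, the constants $\delta_1,\delta_2$ measure heterogeneity, and $\Lambda$ is the logarithm of the inverse honest fraction. The floor does not depend on the dimension, the sketch size or the number of rounds, although the same trusted set is reused in every round against an adaptive adversary. The guarantee holds with high probability and without convexity, and its $O(1/T)$ term does not depend on the honest fraction or on heterogeneity. A matching lower bound determines the minimax floor up to a universal constant when at least half of the workers are Byzantine and the dimension is at least the number of workers.
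\end{abstract}

\section{Introduction}

We consider a server and $M$ workers, of which an unknown fixed set $\cG$ of size $G\ge1$ is honest. The task is to find an approximately stationary point of
\begin{equation}\label{eq:problem}
\min_{x\in\RR^n}\Big\{f(x)=\frac1G\sum_{i\in\cG}f_i(x)\Big\}.
\end{equation}
The other workers are Byzantine. In each round a worker may upload $k$ numbers, where $k$ can be far below $n$.

Compression can be combined with robust aggregation \cite{rammal,rosdhb}. Methods that rely on aggregation alone need an honest majority, and heterogeneity leaves them with an error that no number of rounds removes \cite{allouah}. The same limitations appear in recent work that uses a server-side loss as a preconditioner \cite{gaucher}.

A Byzantine majority can be tolerated if the server scores the messages with a trusted loss $f_0$ \cite{zeno,fltrust,bygars,bant}. Shestakov, Aletov and Beznosikov \cite{source} observed that such scores survive JL compression. They assume that $f_0$ is $L$-smooth with initial gap $\Delta$, that the honest gradients are $(\delta_1,\delta_2)$-similar (Assumption~\ref{as:sim} below), and that
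\begin{equation}\label{eq:oldref}
\|\nabla f_0(x)-\nabla f(x)\|^2\le\eta_0+\eta_1\|\nabla f(x)\|^2\qquad\text{for all }x .
\end{equation}
Their main theorem states that their method \gb{} satisfies, with high probability,
\begin{equation}\label{eq:old}
\frac1T\sum_{t=0}^{T-1}\|\nabla f(x^t)\|^2\le
\frac{M}{\beta G}\cdot\frac{4\Delta}{\gamma d_\varepsilon T}+\frac{2\eta_0}{d_\varepsilon}
+\frac{2L\gamma\rho(1+\varepsilon)\delta_1}{d_\varepsilon}
\quad\text{for}\quad
\gamma\le\frac{d_\varepsilon}{2L\rho(1+\varepsilon)(1+\delta_2)} .
\end{equation}
Here $\varepsilon$ is the JL distortion, $d_\varepsilon=1-\eta_1-\varepsilon^2$, $\beta\in(0,1]$ is a momentum parameter, and $\rho$ is of order $n/k$.

The term $\eta_0$ is the weak point of \eqref{eq:old}. With $d=1-\eta_1$, condition \eqref{eq:oldref} implies $\|\nabla f\|^2\le 2\eta_0/d+4\|\nabla f_0\|^2/d^2$. Gradient descent on $f_0$ therefore reaches the same floor without contacting any worker. The floor is also large: if $\nabla f_0$ has variance $\tau$ in every direction, then $\eta_0$ is at least of order $n\tau$. The experiments in \cite{source} suggest that more is possible. With $100$ trusted images, the best accuracy there is $0.287$ on the trusted set alone and above $0.8$ with workers, $60\%$ of which are Byzantine.

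The closest dimension-free result we know is due to Liu et al.\ \cite{liu}, who build on semi-verified learning \cite{csv}. Like us, they assume that the adversary cannot read the trusted set. They treat uncompressed gradients and identically distributed data, and prove convergence for strongly convex objectives. With $N_w$ samples per worker and randomly chosen corruptions, their squared gradient error is $\widetilde O\big(\frac MG\big[\tau+\frac{\sigma^2}{N_w}(1+\frac nG)\big]\big)$. This is linear in $M/G$, does not vanish with $\tau$, and is dimension-free when $G\gtrsim n$. It relies on a covariance bound for the workers that is not available under the assumptions of \cite{source}, so neither their result nor ours contains the other.

\medskip\noindent\textbf{Our contributions.} Put $\Lambda=\log(M/G)$.
\begin{itemize}
\item We propose \ours{}, in which the workers do exactly what they do in \gb{}. We weaken \eqref{eq:oldref} so that it constrains only the bias of the reference. Noise of size $\tau$ per direction then costs $\sqrt{\delta_1\tau\Lambda}+(1+\delta_2)\tau\Lambda+\tau\log(2/\delta)$ at confidence $1-\delta$, instead of $n\tau$ (Theorem~\ref{th:main} and Corollary~\ref{cor:floor}).
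\item The same theorem improves the rate in \eqref{eq:old}, also under the exact assumptions of \cite{source}. The factor $M/(\beta G)$ disappears, and heterogeneity no longer restricts the stepsize.
\item For $M\ge2G$, $n\ge M$ and $\eta_1\le1/2$, we show that the minimax floor is
\[
\Theta\Big(\eta_0+\min\big\{G\tau\Lambda,\ \sqrt{\delta_1\tau\Lambda}+(1+\delta_2)\tau\Lambda\big\}\Big),
\]
with no logarithmic gap (Theorem~\ref{th:lower}). We also show that one oblivious attacker drives \gb{} to an error of order $n\tau$, and that every method suffers this error if the adversary can read $f_0$ (Proposition~\ref{pr:needed}).
\end{itemize}

Two older lines of work supply our tools. Our penalty on the weights is of the type used in $Q$-aggregation \cite{drz}, and we analyze it with Maurey's sampling argument \cite{pisier}. The square-root term is the analogue of the convex aggregation rate for a single estimation problem \cite{tsybakov}. From adaptive data analysis we take the idea of protecting a reused dataset with noise and bounding the bias by the information released \cite{dwork,russo,fs}. Keeping public weights that see the data only through noisy feedback goes back to private multiplicative weights \cite{hr}. What we add is a scheme in which a whole sketched, adversarial trajectory costs no more accuracy than estimating one uncompressed gradient.

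\section{Proposed Algorithm}

\subsection{Notation}

Norms of vectors are Euclidean, $\|S\|$ is the operator norm, and $\log$ is the natural logarithm. A random vector $X$ is \emph{$\tau$-sub-Gaussian} if $\EE e^{\ip uX}\le e^{\tau\|u\|^2/2}$ for every fixed $u$. We write $\Sigma_M$ for the probability simplex on $[M]=\{1,\dots,M\}$, $\pi$ for its uniform element, and $\KL$ for the Kullback--Leibler divergence.

The starting point $x^0$ and the differentiable honest losses $f_i$ are deterministic. The trusted loss $f_0$ is differentiable and may be random, with $\nabla f_0(x)$ jointly measurable in $x$ and the randomness. It is drawn once, before training. We compare it with a deterministic function $F$, which the server need not know. For an empirical loss, $F$ is the population loss. The setting of \cite{source} is the case $f_0=F$.

\begin{assumption}[Smoothness]\label{as:smooth}
The gradient of $F$ is $L$-Lipschitz with $L>0$, and $\Delta=F(x^0)-\inf F$ is finite.
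\end{assumption}

\subsection{JL Transforms}

A \emph{JL matrix} is a matrix $S\in\RR^{k\times n}$ with i.i.d.\ entries that are either $\cN(0,1/k)$ or uniform on $\{\pm1/\sqrt k\}$ \cite{jl,vershynin}. In both cases $Su$ is $(\|u\|^2/k)$-sub-Gaussian for fixed $u$. We use the following standard facts, in the form proved in the appendix of \cite{source}.

\begin{lemma}[JL estimates]\label{lem:jl}
There are universal constants $c,c_1>0$ such that, for every fixed matrix $U$ with $n$ rows, all fixed $u,v\in\RR^n$ and all $\varepsilon,\delta\in(0,1)$,
\begin{align*}
\PP\big[\|SU\|_F^2>(1+\varepsilon)\|U\|_F^2\big]&\le2e^{-c_1k\varepsilon^2},\\
\PP\big[|\ip{Su}{Sv}-\ip uv|>\varepsilon\|u\|\|v\|\big]&\le4e^{-c_1k\varepsilon^2},\\
\PP\big[\|S\|>1+c\sqrt{n/k}+c\sqrt{\log(2/\delta)/k}\,\big]&\le\delta .
\end{align*}
\end{lemma}

These estimates concern vectors fixed before $S$ is drawn. We also need to control Byzantine messages, which are chosen afterwards. In one round the sketch inflates the directional variance of the reference from $\tau$ to about $\tau n/k$. The next lemma shows that this inflation averages out over $n/k$ independent sketches, however the message depends on the sketch.

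\begin{lemma}[Sketch-dependent messages]\label{lem:replica}
Let $\xi\in\RR^n$ be $\tau$-sub-Gaussian with $\tau>0$. Let $a>0$, let $\ell\ge n/k$ be an integer, and put $\lambda=24\tau\ell/a$. For a measurable map $Y:\RR^{k\times n}\to\RR^k$ define
\[
\psi_Y(u)=\log\EE_S\exp\Big(\frac{\ip{Su}{Y(S)}-a\|Y(S)\|^2}{\lambda}\Big),\qquad u\in\RR^n .
\]
Then $\psi_Y(u)$ is finite whenever $\|u\|^2\le4n\tau$, and
$\EE\big[e^{\ell\psi_Y(\xi)}\mathbf 1\{\|\xi\|^2\le4n\tau\}\big]\le2$.
\end{lemma}

The proof is in Appendix~\ref{app:jl}.

\subsection{\ours}

Let $y_1^t,\dots,y_M^t\in\RR^k$ be the messages of round $t$, and fix an integer $m\ge1$. For $u,\bar u\in\Sigma_M$ put
\begin{align}
y_u^t&=\sum_{i=1}^Mu_iy_i^t,\qquad
Q_t(u)=\Big(1-\frac1m\Big)\|y_u^t\|^2+\frac1m\sum_{i=1}^Mu_i\|y_i^t\|^2,\notag\\
R_t(u,\bar u)&=a\,Q_t(u)+\mu m\,\KL(u\|\pi)+\lambda m\,\KL(u\|\bar u).\label{eq:pen}
\end{align}
The penalty $R_t$ is strictly convex in $u$. Its three terms discourage long messages, weights concentrated on few workers, and fast changes of the weights. The quantity $Q_t(u)$ is the expected squared norm of the average of $m$ messages drawn independently from $u$. This sampling occurs only in the proof, so a large $m$ does not enlarge the subproblems.

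\begin{algorithm}[ht]
\caption{\ours}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Parameters:} $x^0$, integer $m\ge1$, positive $\gamma,L,a,\mu,\lambda,s$; set $p^{-1}=\omega^{-1}=\pi$
\For{$t=0,\dots,T-1$}
\State Draw a fresh JL matrix $S_t$ and broadcast $(x^t,S_t)$
\State Receive $y_1^t,\dots,y_M^t$, where $y_i^t=S_t\nabla f_i(x^t)$ for $i\in\cG$; set $r^t=S_t\nabla f_0(x^t)$
\State $\displaystyle(p^t,q^t)=\argmin_{p,q\in\Sigma_M}\Big\{\tfrac18\|r^t-4(y_p^t-y_q^t)\|^2+R_t(p,p^{t-1})+R_t(q,\omega^{t-1})\Big\}$\label{ln:fit}
\State $v^t=4(y^t_{p^t}-y^t_{q^t})$; draw a fresh $\zeta^t\sim\cN(0,s^2I_k)$ and set $z^t=v^t+\zeta^t$\label{ln:mask}
\State $\displaystyle\omega^t=\argmax_{\omega\in\Sigma_M}\Big\{\ip{z^t}{y_\omega^t}-\tfrac{L\gamma}2\|S_t^\top y_\omega^t\|^2-3R_t(\omega,\omega^{t-1})\Big\}$\label{ln:weights}
\State $x^{t+1}=x^t-\gamma S_t^\top y^t_{\omega^t}$
\EndFor
\end{algorithmic}
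\end{algorithm}

Line~\ref{ln:fit} of Algorithm~\ref{alg} denoises the reference. The weights $p^t$ follow a mixture of messages that is well aligned with the reference, while $q^t$ looks for a badly aligned mixture near the current weights. Their difference $v^t$ retains what is needed to compare such mixtures, and on average it is much shorter than $r^t$. Line~\ref{ln:mask} hides this short vector behind a Gaussian mask. Line~\ref{ln:weights} applies the trust score of \cite{source}, with $z^t$ in place of the reference, and optimizes it over the simplex, in the spirit of \texttt{AutoBant} \cite{bant}. The mask affects only the weights and is never added to the iterate.

The \emph{public history} is $\cH_t=(S_j,z^j)_{j<t}$. A Byzantine message $y_i^t\in\RR^k$ may be any measurable function of $\cH_t$, $S_t$, and private coins that are independent of $f_0$, the sketches and the masks. The attack may be designed with full knowledge of the algorithm, the honest losses, $F$, and the law of $f_0$. The adversary thus sees the iterates, the past weights $\omega^j$, the current sketch and the honest messages. It learns about the realization of $f_0$ only through the public history.

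\begin{assumption}[Data similarity]\label{as:sim}
For some $\delta_1,\delta_2\ge0$ and all $x$,
\[
\frac1G\sum_{i\in\cG}\|\nabla f_i(x)-\nabla f(x)\|^2\le\delta_1+\delta_2\|\nabla f(x)\|^2 .
\]
\end{assumption}

\begin{assumption}[Directional reference accuracy]\label{as:ref}
For some $\eta_0\ge0$, $\eta_1\in[0,1)$ and $\tau>0$, and for every fixed $x$:
\begin{enumerate}
\item[(a)] $\|\nabla F(x)-\nabla f(x)\|^2\le\eta_0+\eta_1\|\nabla f(x)\|^2$;
\item[(b)] the vector $\xi(x)=\nabla f_0(x)-\nabla F(x)$ is $\tau$-sub-Gaussian.
\end{enumerate}
\end{assumption}

If $f_0$ averages $N$ i.i.d.\ losses whose centered gradients are $\sigma^2$-sub-Gaussian, then (b) holds with $\tau=\sigma^2/N$. Part (b) concerns one point at a time. We assume nothing about the dependence between different points, and $f_0$ itself need not be smooth.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:smooth}--\ref{as:ref} hold. Let $T\ge1$ and $m\ge\max\{1,\delta_2\}$ be integers, let $\delta\in(0,1)$, and put $d=1-\eta_1$, $\Lambda=\log(M/G)$, and
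$\rho=\big(1+c\sqrt{n/k}+c\sqrt{\log(8T/\delta)/k}\,\big)^2$.
Run Algorithm~\ref{alg} with
\begin{equation}\label{eq:params}
0<\gamma\le\frac d{4L\rho},\quad a=\frac d{480},\quad\mu=\frac{24\tau}a,\quad s^2=32\mu T,\quad
\lambda=\ell\mu,\quad \ell=\Big\lceil\frac{16T}a+\frac nk\Big\rceil .
\end{equation}
There is a universal constant $C$ such that, if $k\ge Cd^{-1}\log(8T/\delta)$, then against every attack, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\|\nabla f(x^t)\|^2\le\frac{4\Delta}{\gamma dT}+\frac{2\eta_0}d+\frac{\delta_1}{16m}
+\frac{C\tau}{d^3}\Big(1+\frac n{kT}\Big)\Big(m\Lambda+\log\frac2\delta\Big).
\end{equation}
\end{theorem}

We prove the theorem in Appendix~\ref{app:byz}. In the setting of \cite{source} we have $f_0=F$, so the adversary may know $f_0$ and every $\tau>0$ is admissible. Taking $m$ large and then $\tau$ small makes the last two terms of \eqref{eq:main} as small as desired. At the largest admissible stepsizes, the ratio of the first term of \eqref{eq:old} to ours is at least $(1+\delta_2)M/(2\beta G)$, and the $\delta_1$ term of \eqref{eq:old} is gone. The main gain, however, is for a noisy reference.

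\begin{corollary}[Error floor]\label{cor:floor}
In Theorem~\ref{th:main}, let $\eta_1\le1/2$, $G<M$, $T\ge n/k$, $\gamma=d/(4L\rho)$, and $m=\lceil1+\delta_2+\sqrt{\delta_1/(\tau\Lambda)}\,\rceil$. With probability at least $1-\delta$,
\begin{equation}\label{eq:floor}
\frac1T\sum_{t=0}^{T-1}\|\nabla f(x^t)\|^2=O\Big(\Big(1+\frac nk\Big)\frac{L\Delta}T+\eta_0+\sqrt{\delta_1\tau\Lambda}+(1+\delta_2)\tau\Lambda+\tau\log\frac2\delta\Big).
\end{equation}
If $G\le M/2$ is known to the server, then a variant with the same messages satisfies \eqref{eq:floor} with $\sqrt{\delta_1\tau\Lambda}+(1+\delta_2)\tau\Lambda$ replaced by
\begin{equation}\label{eq:Phi}
\Phi=\min\big\{G\tau\Lambda,\ \sqrt{\delta_1\tau\Lambda}+(1+\delta_2)\tau\Lambda\big\}.
\end{equation}
All implied constants are universal.
\end{corollary}

For example, suppose that $F=f$, $M\ge2G$, $k\le n$, and $\delta$ is constant. To reach squared gradient norm $\epsilon^2\le L\Delta$ it suffices to have
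\[
N=O\Big(\frac{\sigma^2\Lambda}{\epsilon^2}\Big(1+\delta_2+\frac{\delta_1}{\epsilon^2}\Big)\Big)\ \text{trusted samples}
\qquad\text{and}\qquad
T=O\Big(\frac nk\cdot\frac{L\Delta}{\epsilon^2}\Big)\ \text{rounds}.
\]
For isotropic noise, \eqref{eq:old} asks for $N\gtrsim n\sigma^2/\epsilon^2$ and for $\frac M{\beta G}(1+\delta_2+\delta_1/\epsilon^2)$ times as many rounds.

\section{Implementation}

\subsection{Server Cost and Tuning}

The server stores two weight vectors of length $M$ between rounds. Lines~\ref{ln:fit} and~\ref{ln:weights} are strongly convex problems in $2M$ and $M$ variables, and they depend on the messages only through inner products. Our analysis assumes that they are solved exactly. The variant that gives the term $G\tau\Lambda$ in \eqref{eq:Phi} uses $\binom MG$ weights, so it is practical only for small $M$.

The parameters in \eqref{eq:params} require only upper bounds on $L$, $\tau$, $\eta_1$ and $\delta_2$. The quantities $\delta_1$ and $G$ enter only the best choice of $m$. If $G$ is unknown, one can use $\log M$ in place of $\Lambda$, both in this choice and in \eqref{eq:floor}.

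\subsection{Very Short Messages}

The logarithmic lower bound on $k$ can be removed by keeping the iterate fixed for $j$ rounds. Stacking the $j$ sketches and dividing by $\sqrt j$ gives a JL matrix with $jk$ rows, to which Theorem~\ref{th:main} applies. Hence every $k\ge1$ gives the same floor. If $T$ counts all rounds and $kT\gtrsim n+\log(8T/\delta)$, the first term of \eqref{eq:floor} becomes $O\big(\frac{n+\log(8T/\delta)}{k}\cdot\frac{L\Delta}T\big)$.

\section{Lower Bounds}

In this section an algorithm is any randomized procedure that knows $f_0$ and the numerical parameters, interacts with the workers, and returns a point $\hat x$. Its computation and communication are unrestricted. Proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{th:lower}
Let $M\ge2G$ and $n\ge M$. Fix $L,\tau>0$, $\delta_1,\delta_2,\eta_0\ge0$ and $\eta_1\in[0,1)$, and define $\Phi$ by \eqref{eq:Phi}. For every algorithm there are an instance satisfying Assumptions~\ref{as:smooth}--\ref{as:ref} with $L\Delta\le\Phi$, and an attack, such that
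\[
\PP\Big[\|\nabla f(\hat x)\|^2\ge\max\Big\{\frac{\eta_0}{1-\eta_1},\ \frac\Phi{7680}\Big\}\Big]\ge\frac1{10}.
\]
\end{theorem}

Conversely, take $\delta=1/40$ and $T$ large in Corollary~\ref{cor:floor}, and return a uniformly random iterate. By Markov's inequality its squared gradient norm is $O(\eta_0+\Phi)$ with probability at least $19/20$. So for $M\ge2G$, $n\ge M$ and $\eta_1\le1/2$, the minimax floor at this confidence is $\Theta(\eta_0+\Phi)$, and compression does not change it.

The next result shows that both a new server rule and the secrecy of the trusted set are needed.

\begin{proposition}\label{pr:needed}
Consider instances with $\delta_1=\delta_2=\eta_0=\eta_1=0$ and a given $\tau>0$.
\begin{enumerate}
\item[(a)] If $G<M$, there is such an instance with $\xi(x)\equiv\xi\sim\cN(0,\tau I_n)$ on which the following holds. If one Byzantine worker sends independent standard Gaussian vectors, then the iterates of \gb{} satisfy $\|\nabla f(x^t)\|^2\to\|\xi\|^2$ almost surely, for every fixed $\gamma>0$, $\beta\in(0,1]$ and $k\ge1$. The limit has mean $n\tau$.
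\item[(b)] If $M\ge2G$ and the Byzantine workers can read $f_0$, then every algorithm has $\EE\|\nabla f(\hat x)\|^2\ge n\tau/2$ for some such instance and some attack.
\end{enumerate}
\end{proposition}

On the instance in (a), the floor of \ours{} is $O(\tau\Lambda+\tau\log(2/\delta))$.

\section{Conclusion}

Sketched messages from mostly Byzantine workers can make a server far more accurate than its trusted data alone would allow. The reference has to be accurate only in each fixed direction, and it can be reused for any number of rounds if it is denoised and masked before it affects the weights. The resulting floor is logarithmic in the inverse honest fraction, and it is optimal for $M\ge2G$, $n\ge M$ and $\eta_1\le1/2$.

We do not claim optimality under an honest majority, for the dependence of the noise term on $1-\eta_1$, or for the number of rounds. The universal constant in \eqref{eq:main} is large, and we have not tested the method experimentally. Heavy-tailed references and structured sketches are left open.

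\appendix

\section{Technical Statements}\label{app:tech}

We use the exponential Markov inequality in the form $\PP[X>\kappa]\le e^{-\kappa}\EE e^X$. The three lemmas below are standard.

\begin{lemma}[Squared norms]\label{lem:square}
If $X\in\RR^D$ is $\sigma^2$-sub-Gaussian, $\alpha\ge0$ and $2\alpha\sigma^2<1$, then $\EE e^{\alpha\|X\|^2}\le(1-2\alpha\sigma^2)^{-D/2}$.
\end{lemma}
\begin{proof}
For an independent $Z\sim\cN(0,I_D)$,
$\EE e^{\alpha\|X\|^2}=\EE e^{\sqrt{2\alpha}\ip ZX}\le\EE e^{\alpha\sigma^2\|Z\|^2}=(1-2\alpha\sigma^2)^{-D/2}$.
\end{proof}

For $u\in\Sigma_M$, let $\EE_{J\sim u}$ denote the average over tuples $J\in[M]^m$ with independent entries of law $u$. Put $y_J^t=\frac1m\sum_{j=1}^my^t_{J_j}$. Then
\begin{equation}\label{eq:maurey}
\EE_{J\sim u}\,y_J^t=y_u^t,\qquad
\EE_{J\sim u}\|y_J^t\|^2=\|y_u^t\|^2+\frac1m\sum_iu_i\|y_i^t-y_u^t\|^2=Q_t(u).
\end{equation}

\begin{lemma}[Gibbs variational inequality]\label{lem:dv}
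For $u,\bar u\in\Sigma_M$ and real numbers $(\phi_J)_{J\in[M]^m}$,
\[
\EE_{J\sim u}\phi_J\le m\,\KL(u\|\bar u)+\log\EE_{J\sim\bar u}e^{\phi_J}.
\]
\end{lemma}
\begin{proof}
We have $\KL(u^{\otimes m}\|\bar u^{\otimes m})=m\,\KL(u\|\bar u)$. So the right side minus the left side is the divergence of $u^{\otimes m}$ from the law proportional to $e^{\phi_J}\bar u^{\otimes m}(J)$, which is non-negative.
\end{proof}

\begin{lemma}[Three-point inequality, cf.\ \cite{ct}]\label{lem:three}
Let $\phi:\RR^M\to\RR$ be convex and differentiable, let $\bar u\in\Sigma_M$ have positive entries, and let $u^+$ minimize $\phi+R_t(\cdot,\bar u)$ on $\Sigma_M$. Then $u^+$ has positive entries, and for all $u\in\Sigma_M$,
\[
\phi(u^+)+R_t(u^+,\bar u)\le\phi(u)+R_t(u,\bar u)-\lambda m\,\KL(u\|u^+).
\]
\end{lemma}
\begin{proof}
The function $x\log x$ has slope $-\infty$ at zero, so $u^+$ lies in the relative interior of $\Sigma_M$. The gradient of the objective at $u^+$ is then orthogonal to $u-u^+$. Hence the increase of the objective from $u^+$ to $u$ equals its Bregman divergence. The objective is a convex function plus $\lambda m\sum_iu_i\log u_i$, so this divergence is at least $\lambda m\,\KL(u\|u^+)$.
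\end{proof}

\section{JL Statements}\label{app:jl}

\begin{proof}[Proof of Lemma~\ref{lem:replica}]
Let $S^{(1)},\dots,S^{(\ell)}$ be independent copies of $S$, independent of $\xi$. Stack them into $\mathbf S\in\RR^{\ell k\times n}$, and stack the vectors $Y(S^{(j)})$ into $\mathbf y\in\RR^{\ell k}$. By independence,
\[
e^{\ell\psi_Y(u)}=\EE_{\mathbf S}\,W(u),\qquad
W(u)=\exp\Big(\frac{\ip{\mathbf Su}{\mathbf y}-a\|\mathbf y\|^2}\lambda\Big).
\]

Let $\mathcal A=\{\|\mathbf S\|^2\le48\ell\}$. The unit spheres of $\RR^{\ell k}$ and $\RR^n$ have $\frac14$-nets of sizes at most $9^{\ell k}$ and $9^n$. The norm $\|\mathbf S\|$ is at most twice the largest value of $\ip{w}{\mathbf Sw'}$ over pairs of net points \cite[Chapter~4]{vershynin}. Each such value is $(1/k)$-sub-Gaussian, so it exceeds $\sqrt{12\ell}$ with probability at most $e^{-6\ell k}$. Since $n\le\ell k$,
\[
\PP[\mathcal A^c]\le81^{\ell k}e^{-6\ell k}\le e^{-\ell k}.
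\]

On $\mathcal A$ we integrate over $\xi$ first. Using $\|\mathbf S^\top\mathbf y\|^2\le48\ell\|\mathbf y\|^2$ and $a\lambda=24\tau\ell$, we get
\begin{equation}\label{eq:good}
\EE_\xi W(\xi)\le\exp\Big(\frac{24\tau\ell\|\mathbf y\|^2}{\lambda^2}-\frac{a\|\mathbf y\|^2}\lambda\Big)=1 .
\end{equation}

On $\mathcal A^c$ we integrate over $\mathbf S$ first. Fix $u$ with $\|u\|^2\le4n\tau$. Then $\mathbf Su$ is $4\tau\ell$-sub-Gaussian. Maximizing over $\mathbf y$ gives $W(u)\le\exp\big(\|\mathbf Su\|^2/(96\tau\ell)\big)$. By Lemma~\ref{lem:square},
\[
\EE_{\mathbf S}W(u)^2\le(1-1/6)^{-\ell k/2}\le e^{\ell k}.
\]
Since also $W(u)>0$, the value $\psi_Y(u)$ is finite. The Cauchy--Schwarz inequality gives $\EE_{\mathbf S}[W(u)\mathbf 1_{\mathcal A^c}]\le1$. Together with \eqref{eq:good} and Tonelli's theorem, this proves the bound $2$.
\end{proof}

\section{Byzantine-robust Analysis}\label{app:byz}

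We condition on the adversary's coins, so that the attack is deterministic. The subproblems of Algorithm~\ref{alg} have unique solutions, which depend measurably on their data. By induction, $x^t$ and $\omega^{t-1}$ are functions of $\cH_t$ alone. Every message, honest or not, therefore has the form
\[
y_i^t=Y_i^t(S_t),\qquad\text{where the measurable map }Y_i^t\text{ is determined by }\cH_t .
\]
For a tuple $J$ put $Y_J^t=\frac1m\sum_jY^t_{J_j}$. Let $\cF_t=\sigma(f_0,\cH_t)$. Then $p^{t-1}$ is $\cF_t$-measurable, $S_t$ is independent of $\cF_t$, the vector $v^t$ is determined by $(\cF_t,S_t)$, and $\zeta^t$ is independent of $(\cF_t,S_t)$. Sums over $t$ run from $0$ to $T-1$, and we write
\[
g^t=\nabla f(x^t),\qquad h^t=\nabla F(x^t),\qquad\xi^t=\xi(x^t),\qquad V=\sum_t\|v^t\|^2 .
\]

Let $\varepsilon=\sqrt d/4\le1/4$, and let $U_t$ be the matrix with columns $\nabla f_i(x^t)-g^t$, $i\in\cG$. Let $\cE$ be the event that, for all $t<T$,
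\begin{equation}\label{eq:event}
\begin{gathered}
\|S_t\|^2\le\rho,\qquad
\ip{S_tg^t}{S_th^t}\ge\ip{g^t}{h^t}-\varepsilon\|g^t\|\|h^t\|,\\
\|S_tU\|_F^2\le\tfrac54\|U\|_F^2\quad\text{for }U\in\{g^t,h^t,\xi^t,U_t\}.
\end{gathered}
\end{equation}
The objects $g^t,h^t,\xi^t,U_t$ are $\cF_t$-measurable. By Lemma~\ref{lem:jl} and the condition on $k$,
\begin{equation}\label{eq:probE}
\PP[\cE^c]\le T\Big(\frac\delta{4T}+12e^{-c_1kd/16}\Big)\le\frac\delta2 .
\end{equation}

The proof has two parts. First we show that the damage caused by the reference noise is at most a small multiple of $V$, because $V$ bounds what the adversary learns. Then we show that the optimality conditions of the algorithm yield a multiple of $V$ with the opposite sign. The two cancel, so no a priori bound on $V$ is needed.

\subsection{The information released by the server}

Let $\PP_0$ be the law of $(f_0,\cH_T)$ in the modified process where line~\ref{ln:mask} sets $z^t=\zeta^t$, and let $\EE_0$ be its expectation. Under $\PP_0$, the public history is independent of $f_0$.

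\begin{lemma}[Change of measure]\label{lem:change}
Let $B$ be a measurable function of $(f_0,\cH_T)$ with $\EE_0e^B\le3$. For every $\kappa>0$,
\[
\PP\big[B>V/s^2+2\kappa\big]\le4e^{-\kappa}.
\]
\end{lemma}
\begin{proof}
Given $(\cF_t,S_t)$, the law of $z^t$ is $\cN(v^t,s^2I_k)$ under $\PP$ and $\cN(0,s^2I_k)$ under $\PP_0$. The law of $f_0$ and the conditional laws of the sketches are the same under both. Hence $\mathrm d\PP/\mathrm d\PP_0=e^{\cI}$, where
\[
\cI=\sum_t\frac{\|z^t\|^2-\|z^t-v^t\|^2}{2s^2}.
\]
It follows that $\EE e^{B-\cI}=\EE_0e^B\le3$. Under $\PP$ we have $z^t=v^t+\zeta^t$, so
\[
\cI-\frac V{s^2}=\sum_t\frac{\ip{v^t}{\zeta^t}-\|v^t\|^2/2}{s^2}.
\]
The exponential of each summand has conditional mean one given $(\cF_t,S_t)$. Thus $\EE e^{\cI-V/s^2}=1$. Apply Markov's inequality to $B-\cI$ and to $\cI-V/s^2$.
\end{proof}

\subsection{Bounds on the noise terms}

In the next two lemmas, $\bar u^t\in\Sigma_M$ is $\cF_t$-measurable and $u^t\in\Sigma_M$ is an arbitrary random element. The sign $\pm$ is fixed, and $\kappa>0$.

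\begin{lemma}[Mask]\label{lem:mask}
With probability at least $1-e^{-\kappa}$,
\[
\sum_t\big[\pm\ip{\zeta^t}{y^t_{u^t}}-R_t(u^t,\bar u^t)\big]\le\lambda\kappa .
\]
\end{lemma}
\begin{proof}
Put $A_t=\log\EE_{J\sim\bar u^t}\exp\big((\pm\ip{\zeta^t}{y_J^t}-a\|y_J^t\|^2)/\lambda\big)$. By \eqref{eq:maurey} and Lemma~\ref{lem:dv}, the $t$-th summand is at most $\lambda A_t$. By \eqref{eq:params}, $2a\lambda\ge32\mu T=s^2$. Therefore
\[
\EE[e^{A_t}\mid\cF_t,S_t]=\EE_{J\sim\bar u^t}\exp\Big(\frac{s^2-2a\lambda}{2\lambda^2}\|y_J^t\|^2\Big)\le1 .
\]
So $\EE\exp(\sum_tA_t)\le1$, and Markov's inequality applies.
\end{proof}

\begin{lemma}[Reference noise]\label{lem:noise}
On $\cE$, outside an event of probability at most $5e^{-\kappa}$,
\[
\sum_t\big[\pm\ip{S_t\xi^t}{y^t_{u^t}}-R_t(u^t,\bar u^t)\big]\le\frac V{32}+2\lambda\kappa .
\]
\end{lemma}
\begin{proof}
We bound the $t$-th summand by $\lambda A_t+\mu B_t$. The term $A_t$ accounts for the fresh sketch. The term $B_t$ is a function of $(f_0,\cH_t)$ and accounts for the reuse of $f_0$.

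\emph{Rounds with $\|\xi^t\|^2\le4n\tau$.} Since $\lambda=24\tau\ell/a$ and $\ell\ge n/k$, Lemma~\ref{lem:replica} applies. In its notation, put
\[
X_J^t=\pm\ip{S_t\xi^t}{y_J^t}-a\|y_J^t\|^2,\qquad\psi_J^t=\psi_{\pm Y_J^t}(\xi^t).
\]
The number $\psi^t_J$ is finite and $\cF_t$-measurable, and $e^{\psi_J^t}=\EE[e^{X_J^t/\lambda}\mid\cF_t]$. Define
\[
A_t=\log\EE_{J\sim\bar u^t}\,e^{X_J^t/\lambda-\psi_J^t},\qquad
B_t=\log\EE_{J\sim\pi}\,e^{\ell\psi_J^t}.
\]
Lemma~\ref{lem:dv}, used twice, and the identity $\lambda=\ell\mu$ give
\begin{align*}
\EE_{J\sim u^t}[X_J^t-\lambda\psi_J^t]&\le\lambda m\,\KL(u^t\|\bar u^t)+\lambda A_t,\\
\EE_{J\sim u^t}[\lambda\psi_J^t]&\le\mu m\,\KL(u^t\|\pi)+\mu B_t .
\end{align*}
Adding these and using \eqref{eq:pen} and \eqref{eq:maurey} bounds the summand by $\lambda A_t+\mu B_t$.

\emph{Rounds with $\|\xi^t\|^2>4n\tau$.} Put $A_t=0$ and $B_t=\|\xi^t\|^2/(8\tau)$. We have $R_t(u^t,\bar u^t)\ge a\|y^t_{u^t}\|^2$. On $\cE$, the summand is therefore at most
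\[
\frac{\|S_t\xi^t\|^2}{4a}\le\frac{3\|\xi^t\|^2}a=\mu B_t .
\]

\emph{The sum of the $A_t$.} The case distinction is $\cF_t$-measurable, and $\EE[e^{A_t}\mid\cF_t]=1$ in both cases. Hence $\sum_tA_t\le\kappa$ except with probability $e^{-\kappa}$.

\emph{The sum of the $B_t$.} Under $\PP_0$, condition on $\cH_t$. This fixes $x^t$ and all maps $Y_J^t$, and it does not change the law of $f_0$. So $\xi^t$ is conditionally $\tau$-sub-Gaussian. Lemma~\ref{lem:replica}, applied to each $J$, gives
\[
\EE_0\big[e^{B_t}\mathbf 1\{\|\xi^t\|^2\le4n\tau\}\big]\le2 .
\]
In the other case $B_t\le\|\xi^t\|^2/(4\tau)-n/2$, and Lemma~\ref{lem:square} gives
\[
\EE_0\big[e^{B_t}\mathbf 1\{\|\xi^t\|^2>4n\tau\}\big]\le e^{-n/2}2^{n/2}\le1 .
\]
Let $B=\frac1T\sum_tB_t$. By convexity of the exponential, $\EE_0e^B\le3$. This step uses no independence between rounds. By Lemma~\ref{lem:change}, $B\le V/s^2+2\kappa$ except with probability $4e^{-\kappa}$.

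Outside the two exceptional events, the sum in the statement is at most
\[
\lambda\kappa+\mu T\Big(\frac V{s^2}+2\kappa\Big)\le\frac V{32}+2\lambda\kappa,
\]
because $s^2=32\mu T$ and $\mu T\le\lambda/16$.
\end{proof}

\subsection{Descent and convergence}

Let $\omega^\star$ be the uniform distribution on $\cG$. Then $y^t_{\omega^\star}=S_tg^t$ and $\KL(\omega^\star\|\pi)=\Lambda$. Define the noise-free score of a weight vector by
\[
\theta_t(u)=\ip{S_th^t}{y_u^t}-\frac{L\gamma}2\|S_t^\top y_u^t\|^2 .
\]

\begin{lemma}[Comparison with the honest weights]\label{lem:regret}
Let $\kappa>0$. On $\cE$, outside an event of probability at most $22e^{-\kappa}$,
\[
\sum_t\Big[\theta_t(\omega^\star)-\frac18\|S_th^t\|^2-6aQ_t(\omega^\star)\Big]\le\sum_t\theta_t(\omega^t)+10\lambda(m\Lambda+\kappa).
\]
\end{lemma}
\begin{proof}
Fix $t$ and drop it from the notation. Write $y_p,y_q,y_\omega,y_\star$ for $y_u^t$ at $u=p^t,q^t,\omega^t,\omega^\star$, and put
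\begin{gather*}
R^p=R_t(p^t,p^{t-1}),\quad R^q=R_t(q^t,\omega^{t-1}),\quad R^\omega=R_t(\omega^t,\omega^{t-1}),\\
R^\star=R_t(\omega^\star,\omega^\star)=aQ_t(\omega^\star)+\mu m\Lambda,\\
D^p=\lambda m\big[\KL(\omega^\star\|p^{t-1})-\KL(\omega^\star\|p^t)\big],\qquad
D^\omega=\lambda m\big[\KL(\omega^\star\|\omega^{t-1})-\KL(\omega^\star\|\omega^t)\big].
\end{gather*}

The pair $(p^t,q^t)$ remains a minimizer in line~\ref{ln:fit} if the quadratic term is replaced by its linearization at $(p^t,q^t)$, since the two convex problems have the same optimality condition there. The linearized problem splits. Namely, $p^t$ minimizes $u\mapsto-\ip{r-v}{y_u}+R_t(u,p^{t-1})$, and $q^t$ minimizes $u\mapsto\ip{r-v}{y_u}+R_t(u,\omega^{t-1})$. We apply Lemma~\ref{lem:three} to these two problems and to line~\ref{ln:weights}, with comparison points $\omega^\star$, $\omega^t$ and $\omega^\star$. By induction all weights have positive entries, and we obtain
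\begin{align*}
\ip{r-v}{y_\star-y_p}&\le R^\star+D^p-R^p,\\
\ip{r-v}{y_q-y_\omega}&\le R^\omega-R^q,\\
\ip{v+\zeta}{y_\star-y_\omega}-\tfrac{L\gamma}2\big(\|S^\top y_\star\|^2-\|S^\top y_\omega\|^2\big)&\le3(R^\star+D^\omega-R^\omega).
\end{align*}
Since $r=Sh+S\xi$ and $y_p-y_q=v/4$, the three left sides add up to
\[
\theta_t(\omega^\star)-\theta_t(\omega^t)+\tfrac14\|v\|^2-\tfrac14\ip{Sh}v
-\ip{S\xi}{y_p-y_q+y_\omega-y_\star}-\ip\zeta{y_\omega-y_\star}.
\]
The right sides add up to $4R^\star+D^p+3D^\omega-R^p-R^q-2R^\omega$. Using $\frac14\ip{Sh}v\le\frac18\|Sh\|^2+\frac18\|v\|^2$, we get
\begin{align}
\theta_t(\omega^\star)-\theta_t(\omega^t)+\tfrac18\|v\|^2-\tfrac18\|Sh\|^2
\le{}&\big[\ip{S\xi}{y_p}-R^p\big]+\big[-\ip{S\xi}{y_q}-R^q\big]\notag\\
&+\big[\ip{S\xi}{y_\omega}-R^\omega\big]+\big[-\ip{S\xi}{y_\star}-R^\star\big]\notag\\
&+\big[\ip\zeta{y_\omega}-R^\omega\big]+\big[-\ip\zeta{y_\star}-R^\star\big]\notag\\
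&+6R^\star+D^p+3D^\omega .\label{eq:step}
\end{align}

Now sum over $t$. The centers $p^{t-1}$, $\omega^{t-1}$ and $\omega^\star$ are $\cF_t$-measurable. So Lemma~\ref{lem:noise} applies to each of the first four brackets, and Lemma~\ref{lem:mask} to each of the last two. On $\cE$, outside an event of probability $(4\cdot5+2)e^{-\kappa}$, the six sums total at most $V/8+10\lambda\kappa$. The term $V/8$ cancels against the left side of \eqref{eq:step}.

The terms $D^p$ and $D^\omega$ telescope, and each sums to at most $\lambda m\Lambda$. The terms $6R^\star$ sum to $6a\sum_tQ_t(\omega^\star)+6\mu Tm\Lambda$, and $6\mu T\le\lambda$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\kappa=\log(44/\delta)$. By \eqref{eq:probE}, both $\cE$ and the inequality of Lemma~\ref{lem:regret} hold with probability at least $1-\delta$. We work on this event.

Smoothness of $F$ gives $F(x^{t+1})\le F(x^t)-\gamma\theta_t(\omega^t)$. Hence $\sum_t\theta_t(\omega^t)\le\Delta/\gamma$.

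Next we bound the left side in Lemma~\ref{lem:regret}, again dropping $t$. As in \cite{source}, expanding the square in Assumption~\ref{as:ref}(a) gives
\[
\ip gh\ge\frac d2\|g\|^2+\frac12\|h\|^2-\frac{\eta_0}2 .
\]
From \eqref{eq:event}, \eqref{eq:params}, \eqref{eq:maurey}, Assumption~\ref{as:sim} and $m\ge\delta_2$,
\begin{gather*}
\varepsilon\|g\|\|h\|\le\frac d{16}\|g\|^2+\frac14\|h\|^2,\qquad
\frac{L\gamma}2\|S^\top Sg\|^2\le\frac{5d}{32}\|g\|^2,\qquad
\frac18\|Sh\|^2\le\frac14\|h\|^2,\\
6aQ_t(\omega^\star)=6a\Big(\|Sg\|^2+\frac{\|SU_t\|_F^2}{mG}\Big)
\le\frac{15a}2\Big(2\|g\|^2+\frac{\delta_1}m\Big)=\frac d{32}\|g\|^2+\frac{d\delta_1}{64m}.
\end{gather*}
The terms in $\|h\|^2$ cancel, and $\frac12-\frac1{16}-\frac5{32}-\frac1{32}=\frac14$. Therefore
\[
\theta_t(\omega^\star)-\frac18\|S_th^t\|^2-6aQ_t(\omega^\star)\ge\frac d4\|g^t\|^2-\frac{\eta_0}2-\frac{d\delta_1}{64m}.
\]
Substituting into Lemma~\ref{lem:regret} and dividing by $dT/4$ gives
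\[
\frac1T\sum_t\|g^t\|^2\le\frac{4\Delta}{\gamma dT}+\frac{2\eta_0}d+\frac{\delta_1}{16m}+\frac{40\lambda}{dT}(m\Lambda+\kappa).
\]
Finally, $\ell\le17T/a+n/k$, so $\lambda/T\le408\,\tau a^{-2}(1+\frac n{kT})$. Since $a=d/480$ and $\kappa\le6\log(2/\delta)$, this proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:floor}]
Here $d\ge1/2$, $\rho=O(1+n/k)$ and $n/(kT)\le1$. The choice of $m$ gives $\delta_1/m\le\sqrt{\delta_1\tau\Lambda}$ and $\tau m\Lambda\le\sqrt{\delta_1\tau\Lambda}+(2+\delta_2)\tau\Lambda$. This proves \eqref{eq:floor}.

For the variant, the server creates one virtual worker for each $G$-element subset of $[M]$. Its message is the average of the messages from that subset. The virtual worker of $\cG$ sends $S_t\nabla f(x^t)$, and we regard all others as Byzantine. The virtual system has one honest worker, the same objective $f$, and $\delta_1=\delta_2=0$. Apply Theorem~\ref{th:main} to it with $m=1$. The role of $\Lambda$ is played by $\log\binom MG\le G(1+\Lambda)\le3G\Lambda$, where we used $\Lambda\ge\log2$. The server runs whichever version has the smaller bound.
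\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

We say that a worker \emph{plays} a function if it behaves as an honest worker with that loss. Workers who are not assigned a function are Byzantine and play the zero function. All functions below vanish at $x^0=0$, so they are determined by their gradients.

\subsection{Proof of Theorem~\ref{th:lower}}

We give one construction for each of the two terms.

\paragraph{The bias term.}
Let $f_0=F=\frac L2\|x\|^2$ and $d=1-\eta_1$. For $h\in\RR$, the equation $(g-h)^2=\eta_0+\eta_1g^2$ has the roots
\[
g^\pm(h)=\frac{h\pm\sqrt{\eta_1h^2+d\eta_0}}d,\qquad\text{with}\qquad g^+(h)-g^-(h)\ge2\sqrt{\eta_0/d}.
\]
Define $f^\pm$ by $\nabla f^\pm(x)=(g^\pm(Lx_1),Lx_2,\dots,Lx_n)$. Let $G$ workers play $f^+$ and $G$ others play $f^-$. Declaring either group honest gives a valid instance with $\Delta=0$, and $\hat x$ has the same law in both. At every point, at least one of $\|\nabla f^\pm\|^2$ is at least $\eta_0/d$. So in one of the two instances $\|\nabla f(\hat x)\|^2\ge\eta_0/d$ with probability at least $1/2$.

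\paragraph{The noise term.}
We use a product construction of Assouad type. Put
\[
K=\frac\Phi{\tau\Lambda}\in[1,G],\qquad m=\lceil K/6\rceil,\qquad b=\lfloor\log_2(M/G)\rfloor\ge1,\qquad r=2^b,\qquad\alpha^2=\frac\tau2\log r .
\]
Then $m\le K$, $\tau\Lambda/4\le\alpha^2\le\tau\Lambda/2$, and $mb\le G\log_2(M/G)\le M\le n$. At least one of the following holds:
\begin{equation}\label{eq:cases}
\text{(i)}\ \ 2(m-1)m\alpha^2\le\delta_1,\qquad\qquad\text{(ii)}\ \ 2(m-1)\le\delta_2 .
\end{equation}
This is clear if $m=1$. Otherwise $K>6$, so $m\le K/3$ and $2(m-1)\le K/3$. Since $\delta_2+\sqrt{\delta_1/(\tau\Lambda)}\ge K-1$, one of these two summands is at least $K/3$. If it is the first, (ii) holds. If it is the second, then $\delta_1\ge m^2\tau\Lambda\ge2m^2\alpha^2$ and (i) holds.

Choose $m$ disjoint blocks of $b$ coordinates. Let $P_j$ be the projector onto block $j$, and let $P_0=I-\sum_{j=1}^mP_j$. In the ball of radius $\alpha$ of block $j$, pick $r$ points $\nu_{j,1},\dots,\nu_{j,r}$ with pairwise distances at least $\alpha/2$. They exist because the balls of radius $\alpha/2$ around a maximal such set cover the ball, so by volume that set has at least $2^b$ points.

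Write $G=G_1+\dots+G_m$ with integers $G_j\ge\lfloor G/m\rfloor$. Then $G/G_j\le2m-1$. For each $(j,l)\in[m]\times[r]$, form a separate team of $G_j$ workers. This uses $rG\le M$ workers. Team $(j,l)$ plays the quadratic with gradient
\[
Lx-\frac G{G_j}\nu_{j,l}\quad\text{if (i) holds},\qquad\qquad
LP_0x+\frac G{G_j}(LP_jx-\nu_{j,l})\quad\text{otherwise}.
\]
For $\mathbf l=(l_1,\dots,l_m)\in[r]^m$, declare the teams $(j,l_j)$ honest, and put $\nu=\sum_j\nu_{j,l_j}$. There are $G$ honest workers, and in both cases $\nabla f(x)=Lx-\nu$. The blocks are orthogonal, so the left side of Assumption~\ref{as:sim} equals, in the two cases,
\[
\sum_j\Big(\frac G{G_j}-1\Big)\|\nu_{j,l_j}\|^2\le2(m-1)m\alpha^2
\quad\text{and}\quad
\sum_j\Big(\frac G{G_j}-1\Big)\|P_j\nabla f(x)\|^2\le2(m-1)\|\nabla f(x)\|^2 .
\]
By \eqref{eq:cases}, Assumption~\ref{as:sim} holds. Let $F=f$ and $\nabla f_0(x)=Lx-\nu+\xi$ with $\xi\sim\cN(0,\tau I_n)$. Then Assumptions~\ref{as:smooth} and~\ref{as:ref} hold, and $L\Delta=\|\nu\|^2/2\le m\alpha^2/2\le\Phi$.

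Draw $\mathbf l$ uniformly. The behavior of the workers does not depend on $\mathbf l$. Hence $\hat x$ is a function of $o=\nu-\xi$ and independent coins. Let $\hat l_j$ be the index of the point $\nu_{j,l}$ nearest to $LP_j\hat x$. Condition on the coins and on the coordinates of $o$ outside block $j$, which are independent of $(l_j,P_jo)$. Then $\hat l_j$ is a function of $P_jo\sim\cN(\nu_{j,l_j},\tau I_b)$. Let $Z_l$ be the density of $\cN(\nu_{j,l},\tau I_b)$ with respect to $\cN(0,\tau I_b)$, and let $\EE'$ be the expectation under the latter law. We have $\EE'Z_l^2\le e^{\alpha^2/\tau}=\sqrt r$, so
\[
\PP[\hat l_j=l_j]\le\frac1r\EE'\max_lZ_l\le\frac1r\Big(\sum_l\EE'Z_l^2\Big)^{1/2}\le r^{-1/4}<0.85 .
\]
The number $W$ of blocks with $\hat l_j\ne l_j$ thus satisfies $\EE W\ge0.15m$ and $W\le m$. Hence $\PP[W\ge m/20]\ge1/10$. In each such block, $\|LP_j\hat x-\nu_{j,l_j}\|\ge\alpha/4$. With probability at least $1/10$,
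\[
\|\nabla f(\hat x)\|^2\ge\frac m{20}\cdot\frac{\alpha^2}{16}\ge\frac{K\tau\Lambda}{7680}=\frac\Phi{7680}.
\]
Some fixed $\mathbf l$ attains at least this probability. \qed

\subsection{Proof of Proposition~\ref{pr:needed}}

(a) Let $f_i=f=F=\frac L2\|x\|^2$ for $i\in\cG$, and let $f_0(x)=f(x)+\ip\xi x$. Condition on $\xi$. \gb{} computes the scores
\[
\vartheta_i^t=\Big[\ip{S_t\nabla f_0(x^t)}{y_i^t}-\frac{L\gamma}2\|S_t^\top y_i^t\|^2\Big]_+ .
\]
It sets $x^{t+1}=x^t-\gamma\sum_{i:\vartheta_i^t>0}\omega_i^tS_t^\top y_i^t$, where $\omega^t\in\Sigma_M$ satisfies $\omega_i^t\ge\beta\vartheta_i^t/\sum_j\vartheta_j^t$ whenever some score is positive. As in the descent lemma of \cite{source}, smoothness, convexity of the squared norm and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:gbdescent}
f_0(x^{t+1})\le f_0(x^t)-\gamma\sum_i\omega_i^t\vartheta_i^t\le f_0(x^t)-\frac{\gamma\beta}M\sum_i\vartheta_i^t .
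\end{equation}
Let $\phi(u)=\EE\big[\ip{Su}y-\frac{L\gamma}2\|S^\top y\|^2\big]_+$, where $y\sim\cN(0,I_k)$ is independent of $S$. The function $\phi$ is continuous. It is positive for $u\ne0$: with positive probability $Su\ne0$, and then the bracket is positive on a non-empty open set of $y$.

The conditional mean of the attacker's score is $\phi(\nabla f_0(x^t))$. Since $f_0$ is bounded below, \eqref{eq:gbdescent} gives $\sum_{t\ge0}\EE\,\phi(\nabla f_0(x^t))<\infty$. So $\phi(\nabla f_0(x^t))\to0$ almost surely. The sequence $\|\nabla f_0(x^t)\|^2=2L(f_0(x^t)-\min f_0)$ is bounded, and every limit point of $\nabla f_0(x^t)$ is a zero of $\phi$. Hence $\nabla f_0(x^t)\to0$, that is, $\nabla f(x^t)\to-\xi$.

(b) Let $\xi_1,\xi_2$ be independent $\cN(0,\tau I_n)$ vectors. Put $\nabla f^{(j)}(x)=Lx+\xi_j$ and $\nabla f_0(x)=Lx+\xi_1+\xi_2$. Let two groups of $G$ workers play $f^{(1)}$ and $f^{(2)}$. Declare group $j$ honest and condition on $\xi_j$. This is a valid instance with $F=f=f^{(j)}$, and the other group can compute its function from $f$ and $f_0$. The interaction does not depend on $j$, and for every $\hat x$,
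\[
\frac12\|\nabla f^{(1)}(\hat x)\|^2+\frac12\|\nabla f^{(2)}(\hat x)\|^2\ge\frac14\|\xi_1-\xi_2\|^2 .
\]
The right side has mean $n\tau/2$. So for some $j$ and some value of $\xi_j$, the expected error is at least $n\tau/2$. \qed

\end{document}
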